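# How Network Size Sets the Colored-Noise Threshold for Graph Inference in Partially Observed Symmetric Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Networked Dynamical System (NDS) has at most $N$ nodes and interaction matrix $\rho P$, with $P$ symmetric and stochastic. It is driven by spatially correlated Gaussian noise of equal variances, and only some nodes are observed. Santos, Rente, Seabra and Moura showed that observed links of weight at least $a$ can be told apart from absent links when the normalized spread of the noise correlations is at most of order $a(1-\rho)/\rho$. This tolerance vanishes as $\rho\to1$. We show that the best tolerance does not vanish for bounded $N$, and we determine it. If $P_{ii}\ge\delta$, then for $N\ge16$, $0\le\delta\le1/2$ and $a\le\rho/16$ it equals, up to absolute constants,

$$\frac a\rho\,\max\Big\{1-\rho,\ \delta,\ \frac{\log\log N}{\log N}\Big\}.$$

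A symmetrized combination of four lag covariances attains this order. No estimator exceeds it: we construct a network in which a linked pair and an unlinked pair can be exchanged without changing the law of the stationary observations.

**Index Terms:** Network Inference, Partial Observability, Colored Noise, Identifiability, Markov Chains.

## 1. Introduction

The time series recorded at a few nodes of a network reflect the links among those nodes, the activity of the latent nodes, and the correlations in the driving noise. Structure identification has to separate the first effect from the other two. We ask how uneven the noise correlations can be before this becomes impossible in a network of a given size.

For noise that is independent across nodes, inference under partial observability is surveyed in [4], and a feature based approach is developed in [5]. In that setting, with symmetric interactions and equal variances, the difference $\widehat R_1-\widehat R_3$ of two lag covariances is consistent up to scale [3]. Santos, Rente, Seabra and Moura [1, 2] analyzed this estimator under colored noise. They proved that it is structurally consistent when

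$$\kappa(\Sigma_x)\le\frac{a(1-\rho^2)}{2\rho(1+\rho^2)},\tag{1}$$

where $\kappa(\Sigma_x)$, defined below, measures the spread of the noise correlations. We know of no published improvement of (1) and no converse. Latent nodes are known to obstruct identification in general directed autoregressions [6, 7], but those works do not give a threshold for the present model.

Condition (1) suggests that a nearly unstable network tolerates almost no unevenness in its noise. We show that this can happen only in extremely large networks. The results are:

i) *Feasibility.* Up to a constant, the factor $1-\rho^2$ in (1) can be replaced by the largest of $1-\rho$, the self-loop weight $\delta$, and $\log\log N/\log N$ (Section 3).

ii) *Impossibility.* For $a\le\rho/16$ and $\delta\le1/2$, no estimator improves on this by more than a constant factor, whatever the number of samples (Section 4).

iii) *The estimator must change.* For $\rho$ close to $1$, the original $\widehat R_1-\widehat R_3$ can fail at a spread of order $a/\log N$, even when $\delta=1/2$ (Section 5).

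The feasibility proof uses a bound on the distance between the laws of a symmetric Markov chain at times $t$ and $t+2$. Controlling total variation by entropy increments is an established method [8, 9], and our entropy identity is a discrete-time form of [8, Lemma 4]. Combining that identity with Pinsker's inequality would lose the factor $\log\log N$, which we gain by a martingale argument. The resulting bound is related to thermodynamic uncertainty relations [10, 11]. The relation in [10] concerns steady states, and the discrete-time relation in [11] needs positive holding probabilities; ours needs neither.

The impossibility proof uses two classical tools: the sum and difference decomposition of graph lifts [12], and the freedom in realizing a stationary covariance by a state-space model [13]. The new step is to spread the required change of noise covariance thinly over the levels of a finite tree.

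## 2. Problem Formulation

We use the model of [1],

$$\mathbf y(n+1)=A\mathbf y(n)+\mathbf x(n+1),\qquad A=\rho P,$$

where $0<\rho<1$, $P$ is symmetric and stochastic, and the $\mathbf x(n)\sim\mathcal N(0,\Sigma_x)$ are independent. The process is stationary, and only its coordinates in a set $S$ are observed. All diagonal entries of $\Sigma_x$ equal $\sigma^2$. We assume $\sigma_{\sf gap}^2:=\sigma^2-\max_{i\ne j}[\Sigma_x]_{ij}>0$ and define

$$\kappa(\Sigma_x):=\frac{\max_{i\ne j}[\Sigma_x]_{ij}-\min_{i\ne j}[\Sigma_x]_{ij}}{\sigma_{\sf gap}^2}.$$

By ergodicity, the empirical lag covariances $\widehat R_k(n)=\frac1n\sum_{t<n}\mathbf y(t+k)\mathbf y(t)^\top$ converge to

$$R_k=A^k\sum_{t\ge0}A^t\Sigma_xA^t.\tag{2}$$

An estimator maps $n$ observed samples to a matrix indexed by $S$. As in [2, 5], it is *structurally consistent* on a system if there is a threshold such that, with probability tending to one, its off-diagonal entries exceed the threshold exactly at the linked pairs.

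Let $\mathcal C(N,\rho,\delta,a,\kappa)$ be the class of systems $(A,\Sigma_x,S)$ with at most $N$ nodes such that:

- $P_{ii}\ge\delta$ for all $i$ (no restriction when $\delta=0$);
- every nonzero off-diagonal entry of $A_S$ is at least $a$;
- $\kappa(\Sigma_x)\le\kappa$.

Let $\kappa^\star$ be the supremum of those $\kappa$ for which one estimator is structurally consistent on the whole class. The estimator may depend on the five parameters. With natural logarithms, put

$$\ell_N:=\frac{\log N}{\log\log N},\qquad\Lambda:=\max\{1-\rho,\ \delta,\ 1/\ell_N\}.$$

**Theorem 2.1 (Threshold).** *For $N\ge16$, $0<\rho<1$, $0\le\delta\le1/2$ and $0<a\le\rho/16$,*

$$\frac1{60}\,\frac{a\Lambda}{\rho}\ \le\ \kappa^\star\ \le\ 10^6\,\frac{a\Lambda}{\rho}.$$

The two inequalities follow from Theorems 3.3 and 4.1. In this range, (1) has the optimal order exactly when $\max\{\delta,1/\ell_N\}=O(1-\rho)$. As $\rho\to1$, that requires $\log N$ to be at least of order $\frac1{1-\rho}\log\frac1{1-\rho}$.

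**Notation.** For a matrix $M$, let $|M|$ be its largest absolute entry, $\|M\|$ its largest absolute row sum, and $\|M\|_2$ its spectral norm. Put ${\sf Sym}(M)=(M+M^\top)/2$. We will use $|BMC^\top|\le\|B\|\,|M|\,\|C\|$.

## 3. Feasibility in Networks of Bounded Size

For $c\ge0$, consider the restriction to $S$ of

$$\widehat F_c:={\sf Sym}\big(\widehat R_1-\widehat R_3-2c(\widehat R_0-\widehat R_2)\big).$$

Its entry $ij$ uses only the time series at $i$ and $j$. Let $\beta$ be the midpoint of the range of the off-diagonal entries of $\Sigma_x$. Adapting the decomposition of [1], write

$$\Sigma_x=\sigma_{\sf gap}^2I+\beta\mathbf 1\mathbf 1^\top+E.$$

Then $|E|\le\kappa(\Sigma_x)\sigma_{\sf gap}^2/2$, diagonal entries included.

**Theorem 3.1 (Error characterization).** *Let $K_t=(I-A^2)A^t$ and $Q=AEA+\sum_{t\ge0}K_tEK_t$. Then, in probability,*

$$\widehat F_c\longrightarrow\sigma_{\sf gap}^2(A-2cI)+\beta(\rho-2c)\mathbf 1\mathbf 1^\top+\mathcal E_c,\qquad\mathcal E_c={\sf Sym}\big((A-cI)Q\big)-cE.$$

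*Proof.* By (2), the limit is ${\sf Sym}\big((A-2cI)(I-A^2)R_0\big)$, which is linear in $\Sigma_x$. The summands $\sigma_{\sf gap}^2I$ and $\beta\mathbf 1\mathbf 1^\top$ give the first two terms. For the third, let $Y=\sum_tA^tEA^t$, so that $Y=E+AYA$. Then

$$Q=AEA+(I-A^2)Y(I-A^2)=Y+AYA-A^2Y-YA^2.$$

Hence $2\,{\sf Sym}((I-A^2)Y)=Q+E$. Since $A^2YA-AYA^2$ is antisymmetric, also ${\sf Sym}((A-A^3)Y)={\sf Sym}(AQ)$. These two identities give $\mathcal E_c$. ∎

Every term of the series for $Q$ has the factor $I-A^2$ on both sides, whereas the error series in [1] has it on one side. We therefore need to bound only a sum of squares of the norms $\|K_t\|$. The next lemma controls these norms.

**Lemma 3.2 (Two-step distance).** *Let $\mu_t$ be the law at time $t$ of a Markov chain with symmetric transition matrix $P$ on at most $N$ states. For all $t\ge0$ and $\theta>0$,*

$$(t+1)\,d_{\rm TV}(\mu_t,\mu_{t+2})\le\frac{\log N+(e^\theta-1-\theta)/4}{\theta}.\tag{3}$$

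*In particular, the left side is at most $\frac54\ell_N$ when $N\ge16$.*

*Proof.* Let $(X_s)$ be the chain. Choose $f$ with values in $[0,1]$ such that $\mu_t(f)-\mu_{t+2}(f)=\tau:=d_{\rm TV}(\mu_t,\mu_{t+2})$. For $0\le s\le t$ define

$$\phi_s(u,v)=(P^{t-s}f)(v)-(P^{t-s+1}f)(u)\in[-1,1],$$

and two probability laws on pairs of states,

$$\nu_s(u,v)=\mu_{s+1}(u)P_{uv},\qquad\tilde\nu_s(u,v)=\mu_s(v)P_{vu}.$$

Direct summation gives $\mathbb E_{\nu_s}\phi_s=0$ and $\mathbb E_{\tilde\nu_s}\phi_s=\tau$. Since $P$ is symmetric, $\tilde\nu_s\ll\nu_s$ and

$${\rm KL}(\tilde\nu_s\|\nu_s)=\sum_{u,v}\mu_s(v)P_{vu}\log\frac{\mu_s(v)}{\mu_{s+1}(u)}=\mathsf H(\mu_{s+1})-\mathsf H(\mu_s),$$

where $\mathsf H$ is the Shannon entropy.

Put $w_s=\mathbb E_{\nu_s}\phi_s^2$. The pair $(X_{s+1},X_{s+2})$ has law $\nu_s$, and the variables $\phi_s(X_{s+1},X_{s+2})$ are successive increments of the Doob martingale of $f(X_{t+2})$. Therefore

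$$\sum_{s=0}^tw_s\le{\rm Var}\,f(X_{t+2})\le1/4.$$

For $|z|\le1$ we have $e^{\theta z}\le1+\theta z+z^2(e^\theta-1-\theta)$. The variational inequality for relative entropy now gives

$$\theta\tau\le{\rm KL}(\tilde\nu_s\|\nu_s)+\log\mathbb E_{\nu_s}e^{\theta\phi_s}\le\mathsf H(\mu_{s+1})-\mathsf H(\mu_s)+w_s(e^\theta-1-\theta).$$

Summing over $s$ and using $0\le\mathsf H\le\log N$ proves (3). For the last claim take $\theta=\log\log N$. ∎

**Remark.** The supremum of the left side of (3) over chains and times is $(1+o(1))\ell_N$. For the upper bound take $\theta=\log\ell_N$. For the lower bound, take the $b$-ary tree of depth $L$ with $b=\lfloor\log N\rfloor$ and $L=\lfloor\ell_N\rfloor-1$, which has at most $N$ vertices. Give each edge weight $1/(b+1)$ and put the remaining mass on loops. Started at the root, the chain is at depth $L$ at time $L$ with probability at least $1-L/(b+1)\to1$. It cannot be there at time $L-2$.

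**Theorem 3.3 (Feasibility).** *Let $N\ge16$, $0<\rho<1$, $0\le\delta\le1/2$ and $a>0$. On the class $\mathcal C(N,\rho,\delta,a,\kappa)$:*

*i) $[\widehat F_0]_S$ is structurally consistent if $\kappa<\dfrac{a}{\rho(2+10\ell_N)}$;*

*ii) for $\rho\le c\le1$, $[\widehat F_c]_S$ is structurally consistent if $\kappa\le\dfrac{a\Lambda}{60c}$.*

*Proof.* By Theorem 3.1, it suffices to show $2|\mathcal E_c|<a\sigma_{\sf gap}^2$. Define

$$\omega_t=\|K_t\|,\qquad v_t=\|(I-P^2)P^t\|,\qquad r_t=\|(I-P)P^t\|.$$

The sequence $\omega_t$ is nonincreasing, $r_t\le2$, and $v_t\le2r_t$. From

$$K_t=\rho^t\big[(1-\rho^2)P^t+\rho^2(I-P^2)P^t\big]$$

and convexity of the square, we obtain

$$\omega_t\le(1+\rho^2)\rho^t,\qquad\omega_t^2\le(1-\rho^2)\rho^{2t}+v_t^2.\tag{4}$$

Lemma 3.2, applied from each starting state, gives $v_t\le2\min\{1,\frac{5\ell_N}{4(t+1)}\}$. Comparison with an integral yields $\sum_tv_t^2\le10\ell_N$. Thus

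$$\Omega:=\sum_t\omega_t^2\le\min\Big\{\frac2{1-\rho},\ 1+10\ell_N\Big\},\qquad|Q|\le(1+\Omega)|E|.\tag{5}$$

Since $|\mathcal E_0|\le\rho|Q|$, part i) follows.

For part ii), we first show that

$$\Gamma:=\sum_tr_t\omega_t^2\le2+24/\Lambda.\tag{6}$$

If $\Lambda$ equals $1-\rho$ or $1/\ell_N$, this follows from $\Gamma\le2\Omega$ and (5).

If $\Lambda=\delta$, we use the standard binomial estimate for lazy chains. Write $P=\delta I+(1-\delta)P'$ with $P'$ stochastic. Then $P^t=\sum_kb_t(k)P'^k$, where $b_t(k)=\binom tk(1-\delta)^k\delta^{t-k}$ and $b_t(k)/b_{t+1}(k)=\frac{t+1-k}{(t+1)\delta}$. With $\zeta\sim{\rm Bin}(t+1,\delta)$,

$$r_t\le\sum_k|b_t(k)-b_{t+1}(k)|=\mathbb E\Big|\frac{\zeta}{(t+1)\delta}-1\Big|\le\frac1{\sqrt{\delta(t+1)}}.$$

So $\sum_tr_t^3\le\int_0^\infty\min\{8,(\delta x)^{-3/2}\}\,dx=6/\delta$. By (4), $\Gamma\le2+4\sum_tr_t^3$, which proves (6).

For $t\in\{2j,2j+1\}$ we have $(I-P)K_t=(I-P)A^jK_{t-j}$, and hence $\|(I-P)K_t\|\,\omega_t\le r_j\omega_j^2$. It follows that $|(I-P)Q|\le(2+2\Gamma)|E|$.

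Finally, $A-cI=-(c-\rho)I-\rho(I-P)$ and $0\le c-\rho\le c(1-\rho)$. By (5) and (6),

$$|\mathcal E_c|\le\big[c+c(1-\rho)(1+\Omega)+\rho(2+2\Gamma)\big]|E|\le c(6+2\Gamma)|E|\le\frac{58c}{\Lambda}|E|.$$

Hence $2|\mathcal E_c|\le\frac{58}{60}a\sigma_{\sf gap}^2$. ∎

The choice $c=\rho$ gives the first inequality of Theorem 2.1. The choice $c=1$ needs no knowledge of the system and loses at most a factor $2$ when $\rho\ge1/2$. For a numerical comparison, take $N=10^6$ and $\rho=0.999$. Condition (1) allows $\kappa$ up to about $a/2000$, while part i) allows $a/55$.

## 4. Impossibility for Every Estimator

**Theorem 4.1 (Impossibility).** *Under the assumptions of Theorem 2.1, the class $\mathcal C(N,\rho,\delta,a,10^6a\Lambda/\rho)$ contains a system with a connected graph, $\Sigma_x\succ0$ and $S=\{1,2,3,4\}$, such that:*

*i) $A_{12}=a$ and $A_{34}=0$;*

*ii) the stationary processes $(y_1,y_2,y_3,y_4)$ and $(y_3,y_4,y_1,y_2)$ have the same law.*

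Relabeling the nodes gives a second system in the class with the same observed law, in which $34$ is linked and $12$ is not. For every sample size, any estimator ranks these two pairs correctly with probability at most $1/2$ on one of the two systems. This proves the second inequality of Theorem 2.1. It applies in particular to the trained classifiers of [1, 2, 5].

Starting from $\mathbf y(0)=0$ does not restore consistency. Since $\Sigma_x\succ0$, the law of $(\mathbf y(n))_{n\ge1}$ is then mutually absolutely continuous with the stationary law.

The construction attaches a tree of depth $L$ to each observed node. A link between two roots can be imitated by links between leaves, at the price of changing the noise covariance by order $a/\rho$ near the roots. The next lemma replaces this change by one that is of order $L$ times smaller and has exactly the same effect at the roots.

Index matrices by $0,\dots,L$. Let $Z$ be the shift with $Ze_k=e_{k+1}$ for $k<L$ and $Ze_L=0$. Put $\|M\|_{\rm w}=\sum_{k,l}(1+|k-l|)|M_{kl}|$.

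**Lemma 4.2 (Spreading).** *Let $B=Z^\top+\Delta+\gamma e_0e_0^\top$, where $\gamma\in\mathbb R$ and $\Delta$ is tridiagonal with absolute column sums at most $1/(18L)$. For every symmetric $M$ there is a symmetric $X$ with $Xe_0=0$ such that $M':=M+X-BXB^\top$ satisfies*

$$M'_{00}=0,\qquad\|M'\|_2\le2\|M\|_{\rm w}/L.$$

*Proof.* We define three linear maps $\mathcal A,\mathcal X,\mathcal R$ on symmetric matrices.

The matrix $\mathcal AM$ shares the sum of each diagonal of $M$ equally among the positions of that diagonal, except that position $(0,0)$ receives nothing. The diagonal at offset $j$ has at least $L/(1+|j|)$ receiving positions. Adding the spectral norms of the separate diagonals gives $\|\mathcal AM\|_2\le\|M\|_{\rm w}/L$.

Define $X=\mathcal XM$ by

$$X_{kl}=\sum_{i=1}^{\min(k,l)}[M-\mathcal AM]_{k-i,\,l-i}.$$

Then $Xe_0=0$. Each diagonal of $M-\mathcal AM$ sums to zero, so $M+X-Z^\top XZ=\mathcal AM$, including in the last row and column. A partial sum of a zero-sum sequence is at most half its $\ell^1$ norm in absolute value. Thus $|X_{kl}|$ is at most the $\ell^1$ norm of the corresponding diagonal of $M$. Each diagonal of $X$ has at most $L$ nonzero entries, so $\|X\|_{\rm w}\le L\|M\|_{\rm w}$.

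Define $\mathcal RM=Z^\top XZ-BXB^\top$. Because $Xe_0=0$, the parameter $\gamma$ drops out:

$$\mathcal RM=-\Delta XZ-Z^\top X\Delta^\top-\Delta X\Delta^\top.$$

Each product moves an entry by at most two diagonals, which multiplies its weight by at most $3$. Therefore

$$\|\mathcal RM\|_{\rm w}\le3\cdot\frac3{18L}\|X\|_{\rm w}\le\frac12\|M\|_{\rm w}.$$

By construction, every symmetric $\widetilde M$ satisfies

$$({\rm Id}-\mathcal R)\widetilde M+\mathcal X\widetilde M-B(\mathcal X\widetilde M)B^\top=\mathcal A\widetilde M.$$

Take $\widetilde M=({\rm Id}-\mathcal R)^{-1}M$, for which $\|\widetilde M\|_{\rm w}\le2\|M\|_{\rm w}$. Then $X=\mathcal X\widetilde M$ gives $M'=\mathcal A\widetilde M$, as required. ∎

*Proof of Theorem 4.1.*

**Step 1: parameters.** If $\Lambda\le1/21600$, set $L=\lfloor1/(108\Lambda)\rfloor\ge200$ and $d=36L$; call this the *deep case*. Otherwise set $L=1$ and $d=2$; call this the *shallow case*. In both cases put

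$$q=\frac{(1-\delta)\rho}{4d+2},\qquad p=4dq,\qquad\alpha=\frac{2a}p.$$

Since $p\ge2\rho/5$, we have $\alpha\le5a/\rho\le5/16$.

Take a rooted tree of depth $L$ whose root has $d$ children and whose other internal vertices have $4d$ children. Level $k\ge1$ has $n_k=(4d)^k/4$ vertices. The network consists of four copies of this tree.

In the shallow case it has $12$ nodes. In the deep case it has at most $2(4d)^L$ nodes. Here $L\le\ell_N/108$ and $4d\le2\ell_N\le(\log N)^2$, so this number is at most $2N^{1/54}\le N$.

**Step 2: the network.** Let $H$ be the weighted adjacency matrix of the tree, with weight $2q$ on the edges at the root, weight $q$ on the other edges, and a loop $\delta\rho$ at every vertex. Let $I_k$ be the coordinate projection onto level $k$. Let $D$ be the diagonal matrix for which $H+2a(I_0+I_L)+D$ has all row sums equal to $\rho$.

The entry of $D$ at the root is at least $(1-\delta)\rho/2-2a\ge2a$. At the other internal vertices it is $0$ or $q$. At the leaves it is at least $p-2a>0$. Define

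$$A=\begin{bmatrix}H+aI_0+2aI_L&aI_0&D/2&D/2\\aI_0&H+aI_0+2aI_L&D/2&D/2\\D/2&D/2&H+2aI_0+aI_L&aI_L\\D/2&D/2&aI_L&H+2aI_0+aI_L\end{bmatrix}.$$

This matrix is symmetric and nonnegative, with row sums $\rho$ and diagonal entries at least $\delta\rho$. Observe the four roots, labeled $1,\dots,4$. Then $A_{12}=a$ and $A_{34}=0$. The other four observed pairs have weight at least $a$, and the graph is connected.

Use the following orthonormal basis of $\mathbb R^4$:

$$f_0=\tfrac1{\sqrt2}(0,0,1,-1)^\top,\qquad f_1=\tfrac1{\sqrt2}(1,-1,0,0)^\top,\qquad f_\pm=\tfrac12(1,1,\pm1,\pm1)^\top.$$

Then $A=\sum_jf_jf_j^\top\otimes H_j$, where

$$H_0=H+2aI_0,\qquad H_1=H+2aI_L,\qquad H_\pm=H+2a(I_0+I_L)\pm D.$$

We will choose $\Sigma_x=\sum_jf_jf_j^\top\otimes\Sigma_j$ with $\Sigma_\pm=I$. The four scalar processes $f_j^\top\mathbf y_S$ are then independent and centered Gaussian. The exchange in ii) swaps $f_0$ with $f_1$, fixes $f_+$, and negates $f_-$. So ii) holds once the systems $(H_0,\Sigma_0)$ and $(H_1,\Sigma_1)$ have the same autocovariance at the root.

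**Step 3: reduction to levels.** Let $\Pi$ map a vector on the tree to $\mathbb R^{L+1}$. Coordinate $0$ is twice the value at the root, and coordinate $k\ge1$ is the average over level $k$. Then

$$W:=\Pi\Pi^\top={\rm diag}\big(4(4d)^{-k}\big)_{k=0}^L.$$

For $j=0,1$ we have $\Pi H_j=B_j\Pi$, where

$$B_\circ=pZ^\top+qZ+\delta\rho I,\qquad B_0=B_\circ+2ae_0e_0^\top,\qquad B_1=B_\circ+2ae_Le_L^\top.$$

Both $B_j$ are stable, because $H_j$ is stable and $\Pi$ is onto.

Let $T=I-\alpha Z$. We have $B_\circ Z-ZB_\circ=p(e_0e_0^\top-e_Le_L^\top)$, $e_0^\top Z=0$, $Ze_L=0$ and $\alpha p=2a$. These give

$$B_0T=TB_1,\qquad e_0^\top T=e_0^\top.\tag{7}$$

Put

$$M=TWT^\top-W=-\alpha(ZW+WZ^\top)+\alpha^2ZWZ^\top.$$

Then $M_{00}=0$. Since ${\rm tr}\,W\le32/7$, also $\|M\|_{\rm w}\le(4\alpha+\alpha^2)\,{\rm tr}\,W\le20\alpha$.

In the deep case, write $B_0=Z^\top+\Delta+2ae_0e_0^\top$. The absolute column sums of $\Delta$ are at most

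$$1-p+q+\delta\rho=1-\rho+2\delta\rho+3q\le3\Lambda+\frac1d\le\frac1{18L}.$$

Take $X$ and $M'$ from Lemma 4.2 and set $\eta=100\alpha/L$, so that $\|M'\|_2\le0.4\eta$. In the shallow case set $X=0$, $M'=M$ and $\eta=0$. In both cases define

$$G_0=\eta TT^\top+M',\qquad G_1=\eta I,\qquad C_j=W+G_j.$$

Then $[G_0]_{00}=[G_1]_{00}=\eta$, and

$$C_0=TC_1T^\top+X-B_0XB_0^\top.\tag{8}$$

Let $Y_j$ be the unique solution of $Y_j=B_jY_jB_j^\top+C_j$. By (7) and (8), $Y_0=TY_1T^\top+X$. Using $Xe_0=0$ and (7) again,

$$e_0^\top B_0^kY_0e_0=e_0^\top B_1^kY_1e_0\qquad\text{for all }k\ge0.$$

Hence the root autocovariances agree whenever $\Pi\Sigma_j\Pi^\top=C_j$ for $j=0,1$.

**Step 4: the noise.** Let $\mathbf 1_k$ be the indicator vector of level $k$. Put

$$U=[\tfrac12\mathbf 1_0,\mathbf 1_1,\dots,\mathbf 1_L],\qquad J_k=I_k-\mathbf 1_k\mathbf 1_k^\top/n_k\quad(k\ge1).$$

Then $\Pi U=I$, $\Pi J_k=0$ and $UWU^\top+\sum_kJ_k=I$. For $j=0,1$ define

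$$\Sigma_j=UC_jU^\top+\sum_{k=1}^L(1+\theta_{jk})J_k,\qquad\theta_{jk}=\frac{\eta/4-[G_j]_{kk}}{1-1/n_k}.$$

We have $\Pi\Sigma_j\Pi^\top=C_j$. Also $\Sigma_j-I=UG_jU^\top+\sum_k\theta_{jk}J_k$, and every diagonal entry of this matrix equals $\eta/4$. Moreover, $\Sigma_j\succ0$ if $C_j\succ0$ and all $\theta_{jk}>-1$. We now check these two conditions and bound $\varepsilon:=\max_j|\Sigma_j-I|$.

*Deep case.* The singular values of $T$ lie in $[11/16,21/16]$. Thus $0\preceq G_j\preceq2.2\eta I$, and $C_j\succ0$. Since $\eta\le5/32$, we get $|\theta_{jk}|\le4.4\eta<1$ and $\varepsilon\le5\eta<1$. Using $1/L\le109\Lambda$,

$$2\varepsilon\le\frac{1000\alpha}L\le\frac{5000a}{\rho L}\le10^6\,\frac{a\Lambda}\rho.$$

*Shallow case.* Here $\Sigma_1=I$, $C_0=TWT^\top\succ0$, and $\theta_{01}=-8\alpha^2>-1$. The off-diagonal entries of $\Sigma_0$ are $-2\alpha$ and $8\alpha^2$, so $\varepsilon\le5\alpha/2<1$. Since $\Lambda>1/21600$,

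$$2\varepsilon\le\frac{25a}\rho\le10^6\,\frac{a\Lambda}\rho.$$

Finally, $\Sigma_x=I+\sum_{j=0,1}f_jf_j^\top\otimes(\Sigma_j-I)$. The matrices $f_0f_0^\top$ and $f_1f_1^\top$ have disjoint supports, and their nonzero entries are $\pm1/2$. So $\Sigma_x$ has constant diagonal $1+\eta/8$ and off-diagonal entries in $[-\varepsilon/2,\varepsilon/2]$. Therefore $\sigma_{\sf gap}^2\ge1/2$ and $\kappa(\Sigma_x)\le2\varepsilon\le10^6a\Lambda/\rho$. ∎

## 5. Limits of the Unsymmetrized Estimator

A sharper analysis of the estimator in [1] could not have reached the threshold. In the next example it fails at a spread of order $a/\log N$, although $\delta=1/2$ and $\widehat F_1$ tolerates $a/120$.

**Theorem 5.1 (Suboptimality).** *Let $m\ge1$ and $0<a<1/2$. For all $\rho$ sufficiently close to $1$, the estimator $[\widehat R_1-\widehat R_3]_S$ fails to be structurally consistent on some system in $\mathcal C(2^{m+1}+2,\rho,1/2,a,4a/m)$.*

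*Proof.* Take nested sets $\{o\}=V_0\subset\dots\subset V_m$, where $V_k$ has $2^k$ elements. Call $V_0$ and the sets $V_k\setminus V_{k-1}$ *shells*. Let $\pi_k$ be the uniform law on $V_k$. Let $\Pi_k$ average a vector over $V_k$ and leave its other coordinates unchanged. On two disjoint copies of $V_m$ use the symmetric matrices

$$P_1=I-\sum_{k=1}^m\epsilon^{2k-1}(I-\Pi_k),\qquad P_2=I-\sum_{k=1}^m\epsilon^{2k}(I-\Pi_k).$$

For small $\epsilon>0$ they are stochastic, with diagonal entries at least $1/2$.

Let $\eta=4a/m$. Let $G_{uv}=\eta$ when $u,v$ lie in the same shell, and $G_{uv}=0$ otherwise. Give the two copies the noise covariance $I+\left[\begin{smallmatrix}G&G\\G&G\end{smallmatrix}\right]$. Add a separate pair of nodes with link $a$, loops $\rho-a$, and independent noises of variance $1+\eta$. Then $\kappa(\Sigma_x)=\eta$. Observe this pair and the two copies $o,o'$ of $o$. The limiting score of the linked pair is $(1+\eta)a$.

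Put $g_k=\pi_{k-1}-\pi_k$ for $1\le k\le m$, and $g_{m+1}=\pi_m$. These vectors sum to $\pi_0$. They are eigenvectors of $\rho P_1$ and $\rho P_2$, with respective eigenvalues

$$\lambda_k=\rho\Big(1-\sum_{j=k}^m\epsilon^{2j-1}\Big),\qquad\lambda'_k=\rho\Big(1-\sum_{j=k}^m\epsilon^{2j}\Big).$$

By (2), the limiting score of the unlinked pair $(o,o')$ is

$$[R_1-R_3]_{oo'}=\sum_{k,l=1}^{m+1}\frac{\lambda_k(1-\lambda_k^2)}{1-\lambda_k\lambda'_l}\,g_k^\top Gg_l.$$

Let $\rho\to1$ and then $\epsilon\to0$. The fraction tends to $1$ if $k=l=m+1$, to $2$ for the other pairs with $k\le l$, and to $0$ if $k>l$. So the score tends to

$$2\sum_{k=1}^mg_k^\top G\pi_{k-1}+\pi_m^\top G\pi_m=\pi_0^\top G\pi_0+\sum_{k=1}^mg_k^\top Gg_k\ge\eta+\frac{m\eta}4.$$

The inequality holds because $g_k$ has mass $-1/2$ on the shell $V_k\setminus V_{k-1}$. The right side equals $\eta+a>(1+\eta)a$. Hence, for a small fixed $\epsilon$ and all $\rho$ near $1$, an unlinked pair outscores a linked one. ∎

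## 6. Concluding Remarks

For $N\ge16$, $a\le\rho/16$ and $\delta\le1/2$, we determined, up to absolute constants, how uneven the noise correlations may be in the model of [1]. Without a self-loop assumption, the threshold stops decreasing at order $a\log\log N/\log N$ as $\rho\to1$. With a fixed positive self-loop weight, it is of order $a/\rho$ for every network size.

This also lowers the cost of the exogenous interventions proposed in [1]. Independent white noise of variance $\sigma_\xi^2$ at every node adds $\sigma_\xi^2$ to $\sigma_{\sf gap}^2$. By Theorem 3.3, for fixed $N$, $a$ and $\Sigma_x$, a variance that stays bounded as $\rho\to1$ is enough.

The constants in Theorem 2.1 are far apart and were not optimized, so the impossibility bound displays its dependence on $N$ only for very large networks. The feasibility results concern the limit of many samples. We have not determined the sample complexity below the threshold.
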